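# The Exact Price of Finite Memory in Chance-Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman certificates for chance-constrained MDPs (CCMDPs) certify policies that carry their remaining safety budget in a register. We ask how much of the guarantee survives when the register has only $M$ states. Suppose some policy keeps its discounted cost within $d$ except with probability $\delta$, and allow an $M$-state controller the budget $Kd$, where $K>1$. For every $M=o(\log(1/\delta))$, we show that the smallest achievable violation probability is, in the worst case over MDPs, $\delta^{\theta_M(K)+o(1)}$, where

$$\theta_M(K)=\frac{1}{1+M\big[(K/(K-1))^{1/M}-1\big]}.$$

The exponent is $1-1/K$ without memory and rises to the plateau $1/(1+\ln\frac K{K-1})<1$. The upper bound compiles any Bellman certificate into a deterministic controller without further samples. The lower bound holds for randomized, time-varying controllers, even with two successors per state–action pair.

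## 1 Introduction

A chance constraint limits the probability that a trajectory accumulates too much cost:

$$\mathbb P_\pi\Big(\sum\nolimits_{t\ge0}\gamma^tc(s_t,a_t)>d\Big)\le\delta .$$

Lu and Yi [1] certify this constraint with a Bellman table indexed by the state, the time and the rounded remaining budget. Their policies maintain that budget during deployment, in a register whose size grows with the effective horizon. Their experiments, however, search over policies that ignore the budget.

This raises a quantitative question: *what is each state of the register worth?* It is known that exact optimality can require memory, and that tracking the accumulated cost suffices [2, 3]. These facts do not say whether a controller with zero, one or two bits retains any part of a small violation probability.

There are two difficulties. Rounding the budget to $M$ levels incurs an error at every step, so it gives no horizon-free guarantee. Conversely, a lower bound must handle controllers that use their states in arbitrary, time-varying ways. Appendix A reviews earlier work. Our contributions are as follows.

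**Finite-state controllers from Bellman certificates.** We replace the true budget by a *virtual budget* selected from the certificate. The memory records only an exchange rate between budget and risk. The resulting guarantee does not depend on the horizon or on the size of the MDP.

**A matching exponent for every memory size.** We prove that $\theta_M(K)$ is optimal for each $M$ and each $K>1$. The proof shows that every $M$-state controller is effectively limited to $M$ exchange rates.

**A plateau below logarithmic memory.** No controller with $o(\log(1/\delta))$ states improves on the limiting exponent in the worst case. This range of $M$ is the largest possible.

## 2 Chance-Constrained MDPs with Finite Memory

Consider a finite MDP with states $\mathcal S$, kernel $P$, initial law $\mu$, discount $\gamma\in(0,1)$, and reward and cost in $[0,1]$. There is one chance constraint, with threshold $d>0$. Write $J(\pi)$ for the expected discounted return, and set

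$$C_h=\sum\nolimits_{t<h}\gamma^tc(s_t,a_t),\qquad q(\pi,d)=\mathbb P_\pi(C_\infty>d).$$

A *deterministic $M$-state controller* has memory $j_h\in\{0,\dots,M-1\}$. Its initial memory is a function of $s_0$. Its action $a_h$ is a function of $(h,s_h,j_h)$, and $j_{h+1}$ is a function of $(h,s_h,j_h,s_{h+1})$. As in [1], the clock is free.

Let $\Pi_M$ be the set of mixtures of such controllers. It includes randomized actions and memory updates, because their random seeds can be drawn in advance. In particular, $\Pi_1$ contains all Markov policies. We study

$$R_M(K,\delta)=\sup\ \inf_{\sigma\in\Pi_M}q(\sigma,Kd),$$

where the supremum is over all finite MDPs and thresholds $d$ for which some history-dependent policy has $q(\pi,d)\le\delta$. Define

$$\Gamma_M=M\Big[\Big(\frac K{K-1}\Big)^{1/M}-1\Big],\qquad \Gamma_\infty=\ln\frac K{K-1},\qquad \theta_M=\frac1{1+\Gamma_M}.$$

The sequence $\Gamma_M$ decreases to $\Gamma_\infty$.

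## 3 Compiling Bellman Certificates

We first isolate the properties of a certificate that we use, and then describe the controller.

### 3.1 Certificates

**Definition 1.** A *$(d,\delta)$-certificate* consists of:

- a horizon $H$ and finite nonempty budget sets $\mathcal B_0,\dots,\mathcal B_H\subset[0,\infty)$;
- an initial budget $b^0\in\mathcal B_0$ with $b^0\le d$;
- actions $\pi_h(s,b)$ and updates $B_h(s,b)\in\mathcal B_{h+1}\cup\{\bot\}$;
- a table $Q_h(s,b)\in[0,1]$, extended by $Q_h(s,\bot)=1$.

We require $\min\mathcal B_H\ge\gamma^H/(1-\gamma)$ and

$$B_h(s,b)\le b-\gamma^hc(s,\pi_h(s,b))\quad\text{whenever }B_h(s,b)\ne\bot,\tag{1}$$

$$\sum_{s'}P(s'\mid s,\pi_h(s,b))\,Q_{h+1}(s',B_h(s,b))\le Q_h(s,b),\qquad \sum_s\mu(s)Q_0(s,b^0)\le\delta.\tag{2}$$

**Lemma 1 (Sources of certificates, proof in Appendix B).**

(a) If the row confidence sets of [1] contain the true transition rows, then any of their pessimistic tables with value at most $\delta<1$ gives a $(d,\delta)$-certificate.

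(b) If some policy has $q(\pi,d)\le\delta$, then a $(d+\alpha,\delta)$-certificate exists for every $\alpha>0$.

### 3.2 Virtual Budgets

Fix a $(d,\delta)$-certificate, $K>1$ and $M\ge1$. Put $\lambda=(K/(K-1))^{1/M}$, $x=\delta^{\theta_M}$ and $L=\ln(1/x)$. For $0\le j<M$, define

$$t_j=\frac{L}{(K-1)\lambda^j\,d},\qquad \epsilon_j=x^{\,1+(M-j)(\lambda-1)},$$

and set $\epsilon_M=1$. Thus $\delta=\epsilon_0<\epsilon_1<\dots<\epsilon_M$. The virtual budget in memory state $j$ is

$$\hat b_h(s,j)\in\arg\min\Big\{e^{t_jb}\big(Q_h(s,b)+\epsilon_j\big):\ b\in\mathcal B_h,\ Q_h(s,b)\le\epsilon_{j+1}\Big\}.\tag{3}$$

If no budget is admissible, take any element of $\mathcal B_h$.

**Algorithm 1 (Virtual-budget controller).** Start with $j_{-1}=0$ and $\tilde b_0=b^0$. For $h=0,\dots,H$:

1. Let $j_h$ be the least $j\ge j_{h-1}$ with $Q_h(s_h,\tilde b_h)\le\epsilon_{j+1}$.
2. Discard $\tilde b_h$ and set $b_h=\hat b_h(s_h,j_h)$.
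3. If $h<H$, play $\pi_h(s_h,b_h)$ and set $\tilde b_{h+1}=B_h(s_h,b_h)$.

From time $H$ on, play a fixed action.

Since $\tilde b_{h+1}$ is a function of $(h,s_h,j_h)$, this is a deterministic $M$-state controller. Computing (3) takes $M$ passes over the table and does not use $P$.

## 4 Memory Guarantees

The proofs of the following results are in Appendices C–E.

**Theorem 1 (Upper bound).** For every $K>1$, $M\ge1$, $\delta\in(0,1)$ and $(d,\delta)$-certificate, the controller $\sigma$ of Algorithm 1 satisfies

$$q(\sigma,Kd)\le 2^M\Big(5+\frac{4K}{K-1}\ln\frac1\delta\Big)\,\delta^{\theta_M}.$$

For $M=1$, it satisfies $q(\sigma,Kd)\le2\delta^{1-1/K}$. The same bounds hold for $R_M(K,\delta)$.

**Theorem 2 (Lower bound).** Fix $K>1$ and $\varepsilon>0$.

(a) For every $M$, there is $c_M>0$ such that $R_M(K,\delta)\ge c_M\,\delta^{\theta_M+\varepsilon}$ for all $\delta\in(0,1)$.

(b) There is $A>0$ such that $R_M(K,\delta)\ge e^{-AM}\delta^{\theta_\infty+\varepsilon}$ for all $M$ and all $\delta\in(0,1)$.

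The hard MDPs have at most two successors per row. Their sizes and discount factors depend only on $K$, $M$ and $\varepsilon$.

**Corollary 1 (Exact exponent).** Fix $K>1$. If $\delta\to0$ and $M=M(\delta)=o(\log(1/\delta))$, then

$$R_M(K,\delta)=\delta^{\theta_M(K)+o(1)}.$$

Two standard tools, randomized counting [4] and Markovization [5], show that the range of $M$ cannot be extended to $O(\log(1/\delta))$.

**Proposition 1 (End of the plateau).** For every policy $\pi$, every $K>1$ and every $M\ge2$, there is $\sigma\in\Pi_M$ with $J(\sigma)=J(\pi)$ and

$$q(\sigma,Kd)\le q(\pi,d)+2\exp\Big(-(M-1)\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2\Big).$$

**The value of each state.** The first bits matter most when the slack is small. As $K=1+\eta\downarrow1$, we have $\theta_M\sim\eta^{1/M}/M$ and $\theta_\infty\sim1/\ln(1/\eta)$. With no slack, monotonicity in $K$ gives $R_M(1,\delta)=\delta^{o(1)}$ throughout the range of Corollary 1. The table lists some values.

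| $K$ | $\theta_1$ | $\theta_2$ | $\theta_4$ | $\theta_\infty$ |
|---|---|---|---|---|
| 1.01 | 0.010 | 0.052 | 0.103 | 0.178 |
| 1.1 | 0.091 | 0.178 | 0.233 | 0.294 |
| 2 | 0.500 | 0.547 | 0.569 | 0.591 |

**Comparison with budget tracking and expected-cost surrogates.** By Lemma 1(a), Theorem 1 applies to the output of the model-based learner in [1], with the same data and confidence. For example, doubling the threshold removes the register entirely and leaves violation probability at most $2\sqrt\delta$. An expected-cost surrogate based on Markov's inequality certifies only $1/K$ from the bound $\mathbb E C_\infty\le d$.

## 5 Conclusion

We determined the worst-case violation exponent of $M$-state controllers for every inflation factor and every sublogarithmic $M$. The optimal construction spends its memory on geometrically spaced exchange rates between budget and risk.

**Limitations and Future Directions.** Theorem 1 concerns safety and makes no promise about return. Theorem 2 holds with zero rewards, so it also applies when return is required. We treat one constraint and do not charge for the clock. The exact exponent at $M=\kappa\log(1/\delta)$, for a small constant $\kappa$, remains open.

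## Roadmap for the appendix

- Appendix A discusses related work.
- Appendix B constructs certificates.
- Appendix C analyzes the virtual-budget controller.
- Appendix D proves the lower bound.
- Appendix E proves Corollary 1 and Proposition 1.

## A Related Work

**Memory for threshold objectives.** Algorithms for cost-threshold probabilities augment the state with the accumulated cost, exactly or after rounding [1, 2, 3]. Their memory depends on the instance. Chatterjee and Ibsen-Jensen [6] bound the memory needed to keep time in finite-horizon reachability, a resource that is free here. Milosevic et al. [7] observe that history-blind continuation models cannot reproduce a residual budget exactly. To our knowledge, no earlier work gives the exponent in Corollary 1, even for $M=1$.

**Exponential moments.** Exponential utility and entropic value-at-risk admit time-dependent Markov optimal policies [8, 9]. Exponential moments also give classical safe approximations of chance constraints [10]. The factor $e^{t_jb}$ in (3) comes from this idea. A chance-feasible policy can have an arbitrarily large exponential moment, so we apply the factor to the certificate's budget. We then analyze how its rate can change along a trajectory.

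**Approximate counting.** Lemma 2 below adapts Wang's potential argument for branching programs [11], which builds on the interval labels of Ajtai et al. [12]. The scale of $\log(1/\delta)$ states also appears in randomized counting [13]. In our proof, the counting lemma leads to the plateau. The exact dependence on $M$ needs an additional argument, given in Step 4 of Appendix D.

## B Proof of Lemma 1

(a) In the notation of [1], identify an integer budget $b\ge0$ with $\alpha_{\rm tail}+\eta b$, and identify the failure value with $\bot$. The initial budget is then at most $d$, and every budget is at least $\alpha_{\rm tail}\ge\gamma^H/(1-\gamma)$. Charges are rounded up, which gives (1). Each backup maximizes over a set containing the true row, which gives (2).

(b) Choose $H$ with $\gamma^H/(1-\gamma)\le\alpha$. Let $\mathcal B_h$ consist of $\alpha$ and all values $d+\alpha-C_h\ge\alpha$ produced by state–action sequences of length $h$. Start from $b^0=d+\alpha$, subtract costs exactly, and pass to $\bot$ below $\alpha$.

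Set $Q_H=0$ on $\mathcal B_H$, and define $Q_h$ and $\pi_h$ by backward minimization. The initial value of this table is $\min_\pi\mathbb P_\pi(C_H>d)\le\delta$. ∎

## C Proof of Theorem 1

The proof has four steps. We define a potential, compare its forms in different memory states, control the jumps at memory changes, and sum.

Measure costs in units of $d$, so that $d=1$. Assume $2x<1$, since otherwise the bounds are trivial. Let $\mathcal F_h$ be the history through $s_h$, with $\mathcal F_{-1}$ trivial.

**Step 1: Define the potential.** Put $g_j(y)=e^{t_j(y-K)}/\epsilon_j$. Set $(Y_{-1},q_{-1})=(1,\delta)$. For $h\ge0$, set

$$(Y_h,q_h)=\begin{cases}(C_h+b_h,\ Q_h(s_h,b_h)),&\tilde b_h\ne\bot,\\ (Y_{h-1},\ 1),&\tilde b_h=\bot.\end{cases}$$

Let $Z_h=g_{j_h}(Y_h)(q_h+\epsilon_{j_h})$, so that $Z_{-1}=2x$. Let $\tau$ be the first $h$ with $Z_h\ge1$, or $H$ if there is none.

If $\tilde b_h=\bot$, then $j_h=M-1$ and $Z_h\ge g_{M-1}(0)=e^{-\lambda L}/x^\lambda=1$. Hence, if $Z_\tau<1$, the symbol $\bot$ never occurs and $C_\infty\le Y_H$. In that case also $e^{t_{j_H}(Y_H-K)}\le Z_H<1$, so $Y_H<K$. Therefore

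$$q(\sigma,K)\le\mathbb E Z_\tau.\tag{4}$$

For $0\le h\le\tau$, write $j=j_{h-1}$ and

$$\tilde q_h=Q_h(s_h,\tilde b_h),\qquad \xi_h=\frac{\tilde q_h+\epsilon_j}{q_{h-1}+\epsilon_j}.$$

By (2), $\mathbb E[\xi_h\mid\mathcal F_{h-1}]\le1$. If $\tilde b_h\neq\bot$, then $\tilde b_h$ is admissible in (3) for memory $j_h$. Moreover, $C_h+\tilde b_h\le Y_{h-1}$, by (1) or, when $h=0$, by $b^0\le1$. Minimality in (3) gives

$$Z_h\le g_{j_h}(Y_{h-1})(\tilde q_h+\epsilon_{j_h}).\tag{5}$$

If $\tilde b_h=\bot$, then (5) holds with equality. In particular,

$$Z_h\le\xi_hZ_{h-1}\quad\text{if }j_h=j_{h-1}.\tag{6}$$

For $M=1$, the stopped potential is a supermartingale, and (4) gives the bound $2x=2\delta^{1-1/K}$.

**Step 2: Compare memory states.** We claim that

$$g_k(y)\le\max\{g_j(y),\ x/\epsilon_{j+1}\}\qquad(0\le j<k<M).\tag{7}$$

Put $z=K-y$, $z_j=(K-1)\lambda^j$ and $u_j=1+(M-j)(\lambda-1)$. Then $L^{-1}\ln g_j(y)=u_j-z/z_j$. If $z\ge z_{j+1}$, this gives $g_{j+1}(y)\le x/\epsilon_{j+1}$. Otherwise,

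$$L^{-1}\ln\frac{g_j(y)}{g_{j+1}(y)}=(\lambda-1)\Big(1-\frac z{z_{j+1}}\Big)>0.$$

This proves (7) for $k=j+1$. The general case follows by induction, because $\epsilon_j$ increases.

Suppose the memory changes from $j$ to $k>j$ at a time $h\le\tau$. Then $\tilde q_h>\epsilon_k$. Also $q_{h-1}\le\epsilon_{j+1}$, so $\tilde q_h\le2\epsilon_{j+1}\xi_h$. By (5) and (7),

$$Z_h\le2g_k(Y_{h-1})\tilde q_h\le2\xi_hZ_{h-1}+4x\xi_h.\tag{8}$$

**Step 3: Bound the jumps.** Fix $j$ and let $I_j=\{0\le h\le\tau:j_{h-1}=j\}$. The event $\{h\in I_j\}$ belongs to $\mathcal F_{h-1}$. The memory never decreases, so $I_j$ is empty or an interval $\{h_1,\dots,h_2\}$. In the second case, (6) gives

$$\prod_{h\in I_j}\xi_h\ge\frac{\xi_{h_2}Z_{h_2-1}}{Z_{h_1-1}}\ge g_j(Y_{h_2-1})\,\epsilon_j\ge e^{-t_0K}.$$

Here we used $Z_{h_1-1}<1$ and $Y_{h_2-1}\ge0$.

Let $\psi(\xi)=\xi-1-\ln\xi\ge0$. Since $\mathbb E\sum_{h\in I_j}(\xi_h-1)\le0$, we obtain

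$$\mathbb E\sum_{h\in I_j}\psi(\xi_h)\le t_0K.$$

The memory leaves $j$ at most once, and $\xi\le2\psi(\xi)+2$ for all $\xi>0$. Hence

$$\mathbb E\sum_{h\in I_j}\xi_h\mathbb I\{j_h>j\}\le2t_0K+2.\tag{9}$$

**Step 4: Sum the increments.** Let $\bar Z_h=2^{-j_h}Z_h$. For $h\in I_j$, (6) and (8) give

$$\bar Z_h\le\xi_h\bar Z_{h-1}+2^{1-j}x\,\xi_h\mathbb I\{j_h>j\}.$$

By (9), $\mathbb E\bar Z_\tau\le2x+4x(2t_0K+2)$. Thus

$$\mathbb EZ_\tau\le2^{M-1}\mathbb E\bar Z_\tau\le 2^M(5+4t_0K)x.$$

Since $t_0K\le\frac K{K-1}\ln\frac1\delta$, inequality (4) proves the bound for $\sigma$.

To bound $R_M$, apply this result to the certificate of Lemma 1(b), with inflation factor $Kd/(d+\alpha)$. Let $\alpha\downarrow0$ and use continuity of the bounds in $K$. ∎

## D Proof of Theorem 2

The proof has five steps. We define a game, construct a sequence of plays, bound their total progress, limit their number, and turn the game into an MDP.

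We treat both parts together. Put $\Gamma=\Gamma_M$ in part (a) and $\Gamma=\Gamma_\infty$ in part (b).

**Step 1: Define the game.** Fix $0<\Delta<1/(3K)$, and choose a multiple $\Theta$ of $\Delta$ with

$$1+\Gamma-3\Delta\le\Theta\le1+\Gamma-2\Delta.\tag{10}$$

Since $\Gamma>1/K$, we have $\Theta>1$. Put $\beta=\Delta(K-1)^2/2$ and $I=\lceil1/\beta\rceil$. Let $N$ be the least positive integer such that

$$\frac1N\le\beta,\qquad \omega:=\frac{\Delta+2M/(K-1)}N\le\frac\Delta I.$$

For fixed $K$ and $\Delta$, we have $N=O(M)$. The *slopes* are the positive multiples $\kappa$ of $\Delta$ with $\kappa\le1/(K-1)$.

A *plan* is a point $p=(w,u)\in[0,1]\times[0,\Theta]$ of the grid $\frac1N\mathbb Z\times\frac\Delta N\mathbb Z$. It represents a budget $w$ and a risk exponent $u$. A *line* of slope $\kappa$ is a nonempty level set of $u-\kappa w$ on the plans. In part (b), the *menus* are the lines and the singletons. In part (a), every nonempty set of plans is a menu.

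The game starts at the menu $\{(1,\Theta)\}$. In each round, the controller selects a plan $p$ from the current menu. Nature then makes a *move*, which consists of an increment

$$\iota\in\{(0,0),\ (0,\Delta/N)\}\cup\{(1/N,\kappa/N):\kappa\text{ a slope}\}$$

and a next menu containing $p-\iota$. In particular, $p-\iota$ must be a plan. A move with increment $(0,0)$ is *free*.

A *node* is a triple (round, menu, memory state). An $M$-state strategy selects its plan as a function of the node. It updates its memory as a function of the node and the move.

Fix such a strategy. A *play* is a finite legal sequence of moves. Let $(W,U)$ be the sum of its increments, called its *cost* and *surprise*. Let $(w,u)$ be the plan selected at its final node. The play is *bad* if

$$U+u\le1+\Delta,\qquad\text{or}\qquad U\le1+\Delta\ \text{ and }\ W+w>K.$$

We will show that a bad play exists. Suppose not. Then

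$$\text{every play with }U\le\Delta\text{ selects a plan with }u>1.\tag{11}$$

**Step 2: Construct the anchors.** We use the following counting lemma, proved in Appendix D.1.

**Lemma 2.** Suppose a play of surprise $U$ ends at a line of slope $\kappa$, with $U+2M\kappa/N\le\Delta$. Put $n=\lfloor N/\kappa\rfloor$. Consider continuations of at most $2n$ moves that keep this menu and use only free moves and *paid* moves with increment $(1/N,\kappa/N)$. Suppose none of them is bad. Then some such continuation has at most $2M$ paid moves and ends at a node that either

1. selects a plan with $w=0$, or
2. is also reached by a continuation with exactly $n$ paid moves.

We construct plays called *anchors*. Anchor $i$ has surprise at most $i\omega$ and selects a plan $p_i=(w_i,u_i)$. Write $z_i=K-w_i$. Anchor $0$ is the empty play, so $z_0=K-1$ and $u_0=\Theta$. We stop at the first anchor with $w_i=0$.

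Suppose $w_i>0$ and $i<I$. Choose the slope $\kappa_i$ with

$$1/z_i-2\Delta<\kappa_i\le1/z_i-\Delta.$$

Next choose a base play. In part (b), use anchor $i$. In part (a), use a play whose selected plan minimizes $u-\kappa_iw$ among *all* plays of surprise at most $i\omega$. The minimum exists because there are finitely many plans.

Append the increment $(0,\Delta/N)$, moving to the line of slope $\kappa_i$ through the resulting plan. This move is legal by (11). Lemma 2 applies because $(i+1)\omega\le\Delta$. Let anchor $i+1$ be the play that it provides. Its surprise is at most $(i+1)\omega$, and it has three properties.

* **(A)** We have $u_i-u_{i+1}>\kappa_i(z_{i+1}-z_i)$, because $u-\kappa_iw$ is strictly smaller on the new line than at $p_i$.
* **(B)** In part (a), no play of surprise at most $i\omega$ selects $p_{i+1}$. This follows from minimality of the base play.
* **(C)** If $w_{i+1}>0$, then anchor $i+1$ has a *twin*: a play with the same final node, surprise at most $1+\Delta$, and cost $W>z_i+\beta$.

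For (C), take the continuation with $n$ paid moves. These moves add surprise $n\kappa_i/N\le1$, and

$$W\ge\frac nN>\frac1{\kappa_i}-\frac1N\ge z_i+\Delta z_i^2-\beta\ge z_i+\beta.$$

The twin is not bad, so $z_{i+1}\ge W>z_i+\beta$.

Thus every anchor with $w_i>0$ has $K-1+i\beta\le z_i<K$, and hence $i<I$. The construction therefore stops at some index $m\le I$, with

$$K-1=z_0<z_1<\dots<z_m=K.$$

**Step 3: Sum the progress.** By (11), $u_m>1$. Property (A) and the AM–GM inequality give

$$\Theta-1>\sum_{i<m}\kappa_i(z_{i+1}-z_i)\ge\sum_{i<m}\Big(\frac{z_{i+1}}{z_i}-1\Big)-2\Delta\ge\Gamma_m-2\Delta.\tag{12}$$

In part (b), this contradicts (10), since $\Gamma_m\ge\Gamma_\infty$. That argument used only plays of length at most

$$T=\lceil I(1+2N/\Delta)\rceil=O(M).$$

So in part (b), every strategy has a bad play of length at most $T$.

**Step 4: Limit the number of anchors.** In part (a), we show that $m\le M$. Suppose instead that $m>M$. Then anchors $1,\dots,M$ all have twins.

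Pad anchors $0,\dots,M$ to a common length, using free moves into the singleton menus $\{p_i\}$. Then append to each a free move into the common menu $\{p_0,\dots,p_M\}$. Append the same moves to each twin as to its anchor.

There are only $M$ memory states, so two anchors $i<j$ now end at the same node. Let $p_k$ be the plan selected there.

* If $k>i$, then the padded anchor $i$ selects $p_k$ with surprise at most $(k-1)\omega$. This contradicts (B).
* If $k\le i$, then the padded twin of anchor $j$ selects $p_k$. Its surprise is at most $1+\Delta$, and its cost exceeds $z_{j-1}\ge z_k=K-w_k$. So it is bad, a contradiction.

Hence $m\le M$ and $\Gamma_m\ge\Gamma_M$. Again (12) contradicts (10).

Every strategy therefore has a bad play. Its length can be bounded by some $T=T(K,M,\Delta)$ that does not depend on the strategy. Otherwise, the finite truncations of strategies with no bad play so far would form an infinite, finitely branching tree. König's lemma would then give a strategy with no bad play at all.

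**Step 5: Build the MDP.** Put $x=\delta^{1/\Theta}$. Let $D$ be the least power of two that exceeds the number of moves from any plan by at least two. In part (b), $D$ is bounded in terms of $K$ and $\Delta$, because a plan lies on only one line of each slope.

Each menu is a state, and the initial state is $\{(1,\Theta)\}$. Actions at a menu select its plans. Actions at other states have no effect. From a plan $(w,u)$, a fair binary tree draws one of $D$ labels, with the following outcomes.

* Each legal move has one label. If its increment is $(\iota_1,\iota_2)$, then with probability $x^{\iota_2}$ the process pays $\iota_1$ and enters the move's menu. Otherwise it terminates.
* The label *settle* pays $w$ and terminates.
* The label *crash* pays $K+1$ with probability $x^u$, and terminates in either case.
* Unused labels terminate.

Each payment is made at its own intermediate state. Termination means entering a zero-cost absorbing state. Thus every row has at most two successors, and each completed round takes $\ell=\log_2D+3$ steps. Rewards are zero and the threshold is $1$. Dividing the costs and the threshold by $K+1$ puts the costs in $[0,1]$; we keep the unscaled units.

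*The constraint is feasible.* Consider the policy that always selects the previous plan minus the last increment. Its undiscounted cost so far plus $w$ always equals $1$. So it exceeds the threshold only by paying for a crash. From the plan $(w,u)$, this has probability at most $x^u$. Indeed, by induction on the number of rounds, each label contributes at most $x^u/D$. Hence this policy has violation probability at most $x^\Theta=\delta$, for every $\gamma$.

*Finite memory fails.* A deterministic $M$-state controller induces an $M$-state strategy in the game. Follow a bad play of length at most $T$. Finish with a paid crash if the play is bad for the first reason, and with *settle* otherwise.

This trajectory has probability at least $D^{-(T+1)}x^{1+\Delta}$. Its undiscounted cost is at least $K^+=(\lfloor KN\rfloor+1)/N>K$. Choose $\gamma<1$ with $\gamma^{(T+1)\ell}K^+>K$, so that its discounted cost also exceeds $K$. Averaging over mixtures gives

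$$q(\sigma,K)\ge D^{-(T+1)}\,\delta^{(1+\Delta)/\Theta}\qquad\text{for all }\sigma\in\Pi_M.$$

By (10), the exponent tends to $1/(1+\Gamma)$ as $\Delta\downarrow0$. Fix $\Delta$ so that it is at most $1/(1+\Gamma)+\varepsilon$. The prefactor does not depend on $\delta$, and in part (b) it is $e^{-O(M)}$. This proves both parts. ∎

### D.1 Proof of Lemma 2

We adapt the potential argument of [11]. The hypothesis implies $n\ge2M$. Suppose the conclusion fails.

For a node $v$ reached after $t\le2n$ moves, let $\mathrm{lo}(v)$ be the least number of paid moves in a continuation reaching it. If $\mathrm{lo}(v)\le2M$, let $\mathrm{hi}(v)$ be the largest such number that does not exceed $n$.

Every node with $\mathrm{lo}(v)\le2M$ then has $\mathrm{hi}(v)\le n-1$ and selects a plan with $w>0$. That plan also has $u>1$, because a play of surprise at most $\Delta$ reaches $v$ and is not bad. So both the free move and the paid move are legal at $v$.

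For $0\le k\le2M$, define

$$F_t(k)=\max\{\mathrm{hi}(v):\ v\text{ is reached after }t\text{ moves and }\mathrm{lo}(v)\le k\}.$$

Appending a free move gives $F_{t+1}(k)\ge F_t(k)$. Appending a paid move gives $F_{t+1}(k)\ge F_t(k-1)+1$ for $k\ge1$.

There are at most $M$ nodes at each depth, so the nondecreasing function $F_t$ takes at most $M$ values. Hence $F_t(k)=F_t(k-1)$ for at least $M+1$ indices $k\in\{1,\dots,2M\}$. The sum $\sum_{k=1}^{2M}F_t(k)$ therefore grows by at least $M+1$ per move. After $2n$ moves it exceeds $2Mn$, which contradicts $F_t(k)\le n-1$. ∎

## E Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** When $M=o(\log(1/\delta))$, the prefactor in Theorem 1 is $\delta^{-o(1)}$. This gives the upper bound.

For the lower bound, every sequence $\delta\to0$ has a subsequence on which $M$ is constant or tends to infinity. In the first case, apply Theorem 2(a). In the second, apply Theorem 2(b), using $e^{-AM}=\delta^{o(1)}$ and $\theta_M\to\theta_\infty$. Then let $\varepsilon\downarrow0$. ∎

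**Proof of Proposition 1.** Put $k=M-1$, and define $\nu$ by $\sqrt{\nu d}=2\sqrt k/(1+\sqrt K)$. Start a counter at $j_0=0$. At time $h$, add a fresh Poisson variable of mean $\nu\gamma^hc(s_h,a_h)$, and cap the counter at $k$. Under any policy, the strong Markov property lets us realize this counter as $j_h=\min\{k,\mathcal N(\nu C_h)\}$, where $\mathcal N$ is a unit-rate Poisson process.

Let $\sigma$ maintain the counter and choose its actions by

$$\sigma_h(a\mid s,j)=\mathbb P_\pi(a_h=a\mid s_h=s,\ j_h=j),$$

with an arbitrary choice when the conditioning event is null. The pair $(s_h,j_h)$ is a controlled Markov process. By induction, $(s_h,j_h,a_h)$ has the same law under $\sigma$ and $\pi$ for each $h$. So the returns agree, and so does the probability of the event $E$ that the counter ever reaches $k$. Moreover,

$$\mathbb P_\pi(E)\le q(\pi,d)+\mathbb P(\mathcal N(\nu d)\ge k),\qquad q(\sigma,Kd)\le\mathbb P_\sigma(E)+\mathbb P(\mathcal N(\nu Kd)<k).$$

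For a Poisson variable of mean $a$, the Chernoff exponent at $k$ is $k\ln(k/a)-k+a\ge(\sqrt k-\sqrt a)^2$. For both $a=\nu d$ and $a=\nu Kd$, the last expression equals $k\big(\frac{\sqrt K-1}{\sqrt K+1}\big)^2$. Combining the two inequalities proves the claim. ∎
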